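# Optimal Transport Barycenter via Subharmonic Potentials: Sharp Rates for Projection-Free $\dot{\mathbb H}^1$-Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sobolev gradient methods compute unregularized Wasserstein barycenters with one convex conjugate and one Poisson solve per marginal and iteration. Their convergence theory needs regular iterates, and this regularity has so far been assumed or enforced by an expensive projection. We show that the ascent step maintains the required regularity by itself, provided that the potentials average to $|x|^2/2$. The preserved property is subharmonicity rather than convexity, and it suffices to make the Kantorovich dual smooth in $\dot{\mathbb H}^1$. For arbitrary bounded densities on a convex body in $\mathbb R^d$, $d\ge2$, constant-step ascent therefore has uniformly bounded iterate densities, and its last iterate converges to the exact barycenter with duality gap $O(1/T)$. If the inputs are bounded below on possibly disconnected supports satisfying a cone condition, the dual error is $O(T^{-1-1/d})$ from every subharmonic initialization, and this exponent is sharp in every dimension. If the barycenter density is bounded below, the convergence is globally linear.

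## 1 Introduction

The Wasserstein barycenter of Agueh & Carlier (2011) averages probability measures by displacing their mass. It is a standard tool for shape interpolation (Solomon et al., 2015) and for the statistics of distributional data. On fine grids, it can be computed without entropic blurring by methods built on the $\dot{\mathbb H}^1$-gradient ascent of Jacobs & Léger (2020).

The guarantees for these methods are conditional. The ascent estimate of Jacobs & Léger (2020) assumes two-sided Hessian bounds along the iteration. The Wasserstein-Descent $\dot{\mathbb H}^1$-Ascent (WDHA) algorithm of Kim et al. (2025) enforces such bounds by projecting onto the class $\mathbb F_{\alpha,\beta}$ of $\alpha$-strongly convex, $\beta$-smooth functions. It approaches stationarity for a restricted objective, provided that the iterate densities stay bounded. The Sobolev gradient ascent (SGA) of Kim et al. (2026) needs no projection. Its best dual value converges at rate $O(T^{-1/2})$, provided that the iterates stay continuous and their gradients stay bounded.

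Two recent works avoid assumptions on the iterates by other means. Xu et al. (2026) obtain the rate $O(T^{-1/2})$ by solving $n$ transport problems per iteration. For two marginals and general power costs, Ganedi & Kouhkouh (2026) obtain the rate $O(1/t)$ for continuous-time limits of a mollified and annealed scheme. As they point out, the unmollified $\dot{\mathbb H}^1$ gradient need not even exist, since a pushforward measure can be singular.

In this paper, we ask whether the primal variable in the minimax problem of Kim et al. (2025) can be chosen so that **the ascent step supplies its own regularity**. This calls for a replacement of $\mathbb F_{\alpha,\beta}$ that contains an exact solution, makes the dual functional smooth, and is preserved by the ascent step. Subharmonic potentials with average $|x|^2/2$ have all three properties.

**Contributions.** Let the $n$ input densities be bounded by $b$.

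- We prove that the dual functional is smooth in $\dot{\mathbb H}^1$ under an upper bound on the Laplacian alone. No convexity of the potential is needed.
- For a constant step size of order $1/(bn^{d-1})$, we prove a maximum principle that keeps the potentials subharmonic and the iterate densities below $bn^{d-1}$. The last iterate then has duality gap $O(1/T)$, with explicit constants and no further assumption. The analysis also applies to SGA.
- We obtain the faster rate $O(T^{-1-1/d})$ for a class of inputs that includes all pixel images, and we prove a matching lower bound. We obtain a linear rate when the barycenter density is bounded below.

As for limitations, our analysis is in the continuum and does not treat grid errors. The lower bound is a worst case over subharmonic initializations. We replace the Wasserstein descent step of WDHA, and make no claim about the iterates of WDHA itself.

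**Notations.** Throughout, $n,d\ge2$, and $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior. We set $q(x)=|x|^2/2$ and $R=\operatorname{diam}(\Omega)|\Omega|^{1/2}$. Measures are identified with their densities. The conjugate of $\varphi\in C(\Omega)$ is $\varphi^*(y)=\max_{x\in\Omega}\{x\cdot y-\varphi(x)\}$. We write $\|h\|_{\dot{\mathbb H}^1}^2=\int_\Omega|\nabla h|^2$, and $\|\cdot\|_{\dot{\mathbb H}^{-1}}$ for the dual norm. For $n$-tuples of functions,
$$\bar h=\frac1n\sum_ih_i,\qquad \langle\boldsymbol h,\boldsymbol k\rangle=\frac1n\sum_i\int_\Omega\nabla h_i\cdot\nabla k_i,\qquad\|\boldsymbol h\|^2=\langle\boldsymbol h,\boldsymbol h\rangle,$$
and $\boldsymbol q=(q,\dots,q)$. Constants $c,C>0$ may depend on $\Omega,\mu_1,\dots,\mu_n$.

## 2 Preliminary

### 2.1 Kantorovich Duality and Barycenters

Let $\mathcal W_2^2$ be the optimal transport cost for $|x-y|^2/2$. Then
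$$\mathcal W_2^2(\nu,\mu)=\max_{\varphi\in C(\Omega)}\mathcal I_\nu^\mu(\varphi),\qquad \mathcal I_\nu^\mu(\varphi)=\int(q-\varphi)\,d\nu+\int(q-\varphi^*)\,d\mu,$$
and some maximizer is convex with gradient in $\Omega$ (Santambrogio, 2015, Chapter 1). For almost every $y$, the maximum defining $\varphi^*(y)$ is attained only at $\nabla\varphi^*(y)$. Suppose that $\mu$ has a density. Testing $\tilde\varphi^*(y)$ with this point gives
$$\mathcal I_\nu^\mu(\tilde\varphi)-\mathcal I_\nu^\mu(\varphi)\le\int(\tilde\varphi-\varphi)\,d(\rho-\nu),\qquad\rho=(\nabla\varphi^*)_\#\mu.\tag{1}$$

We fix probability densities $\mu_1,\dots,\mu_n\le b$ on $\Omega$. Their barycenter $\hat\nu$ is the minimizer of $\mathcal F(\nu)=\frac1n\sum_i\mathcal W_2^2(\nu,\mu_i)$. It exists and is unique (Agueh & Carlier, 2011).

### 2.2 $\dot{\mathbb H}^1$ Gradient and Regular Potentials

Let $(-\Delta)^{-1}$ be the inverse Neumann Laplacian on functions of mean zero. When $\rho-\nu$ is bounded, the $\dot{\mathbb H}^1$ gradient of $\mathcal I_\nu^\mu$ at $\varphi$ is $(-\Delta)^{-1}(\rho-\nu)$.

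We call $\varphi\in H^1(\Omega)$ *regular* if $\Delta\varphi\in L^\infty(\Omega)$ and $\varphi-q$ has zero Neumann data, that is,
$$\int_\Omega\nabla(\varphi-q)\cdot\nabla\zeta=\int_\Omega(d-\Delta\varphi)\,\zeta\qquad\text{for all }\zeta\in H^1(\Omega).\tag{2}$$
We use three known facts.

- **(F1)** A regular $\varphi$ is Lipschitz on $\Omega$, with $\|\nabla(\varphi-q)\|_\infty\le C\|d-\Delta\varphi\|_\infty$ (Maz'ya, 2009).
- **(F2)** In the interior of $\Omega$, a regular $\varphi$ is in $W^{2,p}_{\rm loc}$ for all $p<\infty$. Hence $\nabla\varphi$ is continuous and differentiable almost everywhere there, and $|\nabla\varphi(E)|\le\int_E|\det D^2\varphi|$ for Borel subsets $E$ of the interior (Gilbarg & Trudinger, 2001, Chapter 9; Marcus & Mizel, 1973).
- **(F3)** Bounded densities $p_0,p_1\ge a>0$ of equal mass on $\Omega$ have a coupling $\gamma$ with $\int|x-x'|^2d\gamma\le a^{-1}\|p_0-p_1\|^2_{\dot{\mathbb H}^{-1}}$ (Santambrogio, 2015, Theorem 5.34).

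## 3 Subharmonic Formulation for Optimal Transport Barycenter

### 3.1 Existing Approach

Kim et al. (2025) study the minimax problem for $\mathcal J(\nu,\boldsymbol\varphi)=\frac1n\sum_i\mathcal I_\nu^{\mu_i}(\varphi_i)$. They update $\nu$ along the Wasserstein gradient $\mathrm{id}-\nabla\bar\varphi$, and each $\varphi_i$ along the $\dot{\mathbb H}^1$ gradient. Their Lemma 3.1 shows that $\mathcal I_\nu^\mu$ is $(b\beta^d/\alpha)$-smooth on $\mathbb F_{\alpha,\beta}$. This bound degenerates as $\alpha\to0$. Moreover, $\mathbb F_{\alpha,\beta}$ need not contain the true potentials, and the ascent step can leave it.

### 3.2 Our Approach: Balanced $\dot{\mathbb H}^1$-Ascent

Let $\mathbb A$ be the set of $n$-tuples of Lipschitz functions with $\bar\varphi=q$. On $\mathbb A$, the Wasserstein gradient vanishes, and $\mathcal J$ does not depend on $\nu$:
$$\mathcal J(\nu,\boldsymbol\varphi)=\mathcal D(\boldsymbol\varphi):=\frac1n\sum_i\int(q-\varphi_i^*)\,d\mu_i .$$
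This is the dual functional of Agueh & Carlier (2011) and Kim et al. (2026). The *dual error* is $\mathcal E(\boldsymbol\varphi)=\mathcal F(\hat\nu)-\mathcal D(\boldsymbol\varphi)\ge0$, and we set $\hat{\mathbb A}=\{\boldsymbol\varphi\in\mathbb A:\mathcal E(\boldsymbol\varphi)=0\}$. Our replacement for $\mathbb F_{\alpha,\beta}$ is
$$\mathbb S=\{\boldsymbol\varphi\in\mathbb A:\ \text{each }\varphi_i\text{ is regular and }\Delta\varphi_i\ge0\}.$$
The Laplacians sum to $nd$, so $0\le\Delta\varphi_i\le nd$ on $\mathbb S$. For $\boldsymbol\varphi\in\mathbb S$, write
$$\rho_i=(\nabla\varphi_i^*)_\#\mu_i,\qquad \nu=\frac1n\sum_i\rho_i,\qquad g_i=(-\Delta)^{-1}(\rho_i-\nu).\tag{3}$$
This $\nu$ is the only primal variable for which the ascent step keeps $\bar\varphi=q$.

> **Algorithm 1: Balanced $\dot{\mathbb H}^1$-Ascent**
>
> Initialize $\boldsymbol\varphi^0\in\mathbb S$, by default $\boldsymbol\varphi^0=\boldsymbol q$.
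>
> For $t=0,1,\dots$, compute $\nu^t$ and $\boldsymbol g^t$ from $\boldsymbol\varphi^t$ by (3), and set $\boldsymbol\varphi^{t+1}=\boldsymbol\varphi^t+\eta\,\boldsymbol g^t$.

Algorithm 1 is a symmetric form of SGA, and the two coincide for $n=2$. Our contribution is the analysis. The algorithm never checks or enforces membership in $\mathbb S$.

### 3.3 Convergence Analysis

For $\Lambda\ge d$, let $\mathbb G_\Lambda$ be the convex set of regular functions with $\Delta\varphi\le\Lambda$. Put
$$L_\Lambda=b\Big(\frac{\Lambda}{d-1}\Big)^{d-1},\qquad L=L_{nd}.$$
Then $bn^{d-1}\le L\le e\,bn^{d-1}$. In the plane, $L=2nb$.

The first lemma is an instance of the Alexandrov–Bakelman–Pucci method; see Cabré (2008) for its use with Neumann data.

**Lemma 3.1 (Density of the pushforward).** *Let $\mu\le b$ be a probability density on $\Omega$ and let $\varphi\in\mathbb G_\Lambda$. Then $(\nabla\varphi^*)_\#\mu$ has a density, which is at most $b(\Delta\varphi/d)_+^d$ almost everywhere. For almost every $y\in\Omega$, the matrix $D^2\varphi^*(y)$ is positive definite and its inverse has trace at most $\Lambda$.*

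The second lemma removes convexity from the smoothness estimate. The difficulty is that $\nabla\varphi^*$ jumps across the regions where $\varphi$ lies above its convex envelope, and these jumps contribute to the second variation.

**Lemma 3.2 (Smoothness of $\mathcal I_\nu^\mu$).** *Let $\mu\le b$, let $\varphi_0,\varphi_1\in\mathbb G_\Lambda$, and set $h=\varphi_1-\varphi_0$ and $\rho_j=(\nabla\varphi_j^*)_\#\mu$. Then*
$$\|\rho_0-\rho_1\|^2_{\dot{\mathbb H}^{-1}}\le L_\Lambda\int h\,d(\rho_0-\rho_1).\tag{4}$$
*Consequently, for every $\nu$,*
$$\mathcal I_\nu^\mu(\varphi_1)\ge\mathcal I_\nu^\mu(\varphi_0)+\int h\,d(\rho_0-\nu)-\frac{L_\Lambda}2\|h\|_{\dot{\mathbb H}^1}^2.\tag{5}$$

The ascent step changes $\Delta\varphi_i$ by $\eta(\nu-\rho_i)$. By Lemma 3.1, the loss $\rho_i$ is at most a fixed multiple of $\Delta\varphi_i$. Thus no Laplacian can become negative, and since their sum is fixed, none can become large. Agueh & Carlier (2011) used a similar balance between convex optimal potentials to bound $\hat\nu$. Subharmonicity makes the balance available along the whole iteration.

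**Lemma 3.3 (Invariance and exactness of $\mathbb S$).** *Let $\boldsymbol\varphi\in\mathbb S$ and $0<\eta\le1/L$, and use the notation (3).*

1. *We have $\nu\le bn^{d-1}$, $\ \boldsymbol\varphi+\eta\boldsymbol g\in\mathbb S$, and $\mathcal E(\boldsymbol\varphi+\eta\boldsymbol g)\le\mathcal E(\boldsymbol\varphi)-\frac\eta2\|\boldsymbol g\|^2$.*
2. *We have $\mathcal F(\nu)-\mathcal D(\boldsymbol\varphi)\le(R+\|\boldsymbol\varphi-\boldsymbol q\|)\|\boldsymbol g\|$.*
3. *There is $\hat{\boldsymbol\varphi}\in\mathbb S\cap\hat{\mathbb A}$ with $(\nabla\hat\varphi_i^*)_\#\mu_i=\hat\nu$ for all $i$.*
4. *We have $\|\nu-\hat\nu\|^2_{\dot{\mathbb H}^{-1}}\le4L\,\mathcal E(\boldsymbol\varphi)$.*

Faster rates need a substitute for strong concavity. We use the following condition.

**Condition (C).** There are $a,r>0$ and open sets $Y_i\subset\Omega$ such that $\mu_i(Y_i)=1$, $\mu_i\ge a$ almost everywhere on $Y_i$, and each point of $Y_i$ lies in an open convex subset of $Y_i$ that contains a ball of radius $r$.

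Condition (C) holds under the assumption $a\le\mu_i\le b$ on $\Omega$ of Kim et al. (2025). It also holds for all finite mixtures of uniform distributions on convex bodies, such as pixel images. The sets $Y_i$ need not be connected.

**Lemma 3.4 (Error bounds).** *The following hold for all $\boldsymbol\varphi\in\mathbb S$, with distance measured in $\|\cdot\|$.*

1. *Under (C), $\operatorname{dist}(\boldsymbol\varphi,\hat{\mathbb A})^2\le C\,\mathcal E(\boldsymbol\varphi)^{1/(d+1)}$.*
2. *If $\hat\nu\ge\hat a>0$ on $\Omega$, then $\operatorname{dist}(\boldsymbol\varphi,\hat{\mathbb A})^2\le(4nd/\hat a)\,\mathcal E(\boldsymbol\varphi)$.*

Part 1 is related to the stability and quantitative uniqueness of Kantorovich potentials (Delalande & Mérigot, 2023; Ford, 2026). Here we also need to control gradients where the barycenter has no mass. Part 2 is related to the estimates of Hütter & Rigollet (2021) and Li et al. (2026), which assume strongly convex potentials.

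**Theorem 3.5 (Convergence rates).** *Assume $\mu_i\le b$ for all $i$, and run Algorithm 1 with $0<\eta\le1/L$. Then, for all $t$,*
$$\boldsymbol\varphi^t\in\mathbb S,\qquad\|\nu^t\|_\infty\le bn^{d-1},\qquad\|\nu^t-\hat\nu\|^2_{\dot{\mathbb H}^{-1}}\le4L\,\mathcal E(\boldsymbol\varphi^t).$$
*Moreover, the following hold for all $T\ge1$.*

*(a) If $\boldsymbol\varphi^0=\boldsymbol q$, then*
$$\mathcal E(\boldsymbol\varphi^T)\le\frac{R^2}{2\eta T},\qquad\mathcal F(\nu^T)-\mathcal F(\hat\nu)\le\mathcal F(\nu^T)-\mathcal D(\boldsymbol\varphi^T)\le3R\|\boldsymbol g^T\|\le\frac{5R^2}{\eta T}.$$

*(b) Under (C), $\mathcal E(\boldsymbol\varphi^T)\le C(\eta T)^{-1-1/d}$, with $C$ independent of $\boldsymbol\varphi^0\in\mathbb S$.*

*(c) If $\hat\nu\ge\hat a>0$ on $\Omega$, then $\mathcal E(\boldsymbol\varphi^T)\le\big(1-\frac{\eta\hat a}{8nd}\big)^T\mathcal E(\boldsymbol\varphi^0)$.*

**Remark 3.6.** (i) The theorem also holds for equally weighted SGA started in $\mathbb S$, up to factors depending on $n$ in the rate constants. In our notation, SGA adds $\frac\eta n(\rho_n-\rho_i)$ to $\Delta\varphi_i$ for $i<n$, and adds $\frac\eta n\sum_{i<n}(\rho_i-\rho_n)$ to $\Delta\varphi_n$. Each $\Delta\varphi_i$ thus drops by at most $\eta\rho_i$, which is all that the invariance proof uses. SGA is gradient ascent for the squared norm $\sum_{i<n}\|h_i\|_{\dot{\mathbb H}^1}^2$, which lies between $\|\boldsymbol h\|^2$ and $n\|\boldsymbol h\|^2$ when $\bar h=0$. The rest of the proof applies in that norm with the same $L$.

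(ii) For $n=2$, we have $\mathcal W_2^2(\mu_1,\mu_2)=4\mathcal F(\hat\nu)$. Part (a) therefore computes the transport cost between any two bounded densities with error $O(1/T)$, in discrete time and without mollification.

(iii) Suppose that, for one index $i$, $\mu_i\ge a$ on $\Omega$ and $\mu_i=(\nabla u)_\#\hat\nu$ with $u\in\mathbb F_{\alpha,\beta}$ and $\nabla u(\Omega)\subset\Omega$. By a change of variables, (c) applies with $\hat a=a\alpha^d$. The algorithm does not need to know $\alpha$ or $\beta$.

### 3.4 Computational Complexities

An iteration uses one conjugate, one pushforward and one Poisson solve per marginal. On an $m$-point grid, these take $O(m\log m)$ time (Jacobs & Léger, 2020), compared with the $O(m^2)$ reported by Kim et al. (2025) for the projection onto $\mathbb F_{\alpha,\beta}$. With $\eta=1/L$, the continuum iteration reaches duality gap $\varepsilon$ within $\lceil5LR^2/\varepsilon\rceil$ steps. The computable quantity $3R\|\boldsymbol g^T\|$ certifies this accuracy.

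## 4 A Worst-Case Example

The exponent in Theorem 3.5(b) cannot be improved, even for a fixed set of piecewise constant inputs.

**Theorem 4.1 (Sharpness).** *For every $d\ge2$, there are a cube $\Omega$, a constant $c>0$, and $n=d^2+1$ densities, each a finite mixture of uniform distributions on polytopes, such that for all $0<\eta\le1/L$ and $T\ge1/\eta$,*
$$\sup_{\boldsymbol\varphi^0\in\mathbb S}\mathcal E(\boldsymbol\varphi^T)\ge c\,(\eta T)^{-1-1/d}.$$

In the example, the barycenter has a hole. On a ball inside the hole, the optimal potentials are nevertheless unique up to constants, and one of them is flat. Lowering that potential by $\delta$ costs only $\delta^{d+1}$. This frees room for two other potentials to oscillate with amplitude $\delta$ and wavelength $\sqrt\delta$, and removing the oscillation takes on the order of $\delta^{-d}$ steps.

## 5 Conclusion

For the barycenter problem, $\dot{\mathbb H}^1$-ascent preserves subharmonicity, and subharmonicity suffices for a complete convergence analysis with a constant step size. It remains open whether the lower bound is attained from the default initialization, and whether the dependence on $n$ can be reduced.

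## Appendix A: Technical Details

### A.1 Proof of Lemma 3.1

Write $\psi=\varphi^*$. We first show that, for $y$ in the interior of $\Omega$, every maximizer in the definition of $\psi(y)$ is an interior point.

Suppose that $x_0\in\partial\Omega$ is a maximizer. The Lipschitz function $F(x)=\varphi(x)+\psi(y)-x\cdot y$ is nonnegative and vanishes at $x_0$. By convexity of $\Omega$, the outer normal $\mathbf n$ satisfies $(x-y)\cdot\mathbf n\ge\kappa:=\operatorname{dist}(y,\partial\Omega)>0$. For Lipschitz $\zeta\ge0$, (2) and the divergence theorem give
$$\int_\Omega\nabla F\cdot\nabla\zeta=\int_{\partial\Omega}\zeta\,(x-y)\cdot\mathbf n-\int_\Omega\zeta\,\Delta\varphi\ \ge\ \kappa\int_{\partial\Omega}\zeta-\Lambda\int_\Omega\zeta .$$
Take $\zeta(x)=\int_\epsilon^rs^{1-d}\,\mathbf 1\{|x-x_0|<s\}\,ds$. For a unit vector $e$, let $\ell(e)$ be the length of the part of the ray $x_0+\mathbb R_+e$ inside $\Omega$. In polar coordinates, the left side equals
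$$\int_{\{\ell(e)>\epsilon\}}\big[F(x_0+\epsilon e)-F(x_0+\min\{r,\ell(e)\}e)\big]\,de\le C\epsilon .$$
Letting $\epsilon\to0$, we obtain
$$\kappa\int_0^rs^{1-d}\,\mathcal H^{d-1}(\partial\Omega\cap B_s(x_0))\,ds\le\Lambda\int_0^rs^{1-d}|B_s|\,ds .$$
Since $\partial\Omega$ is locally a Lipschitz graph, the left side is at least a positive multiple of $r$ for small $r$. The right side is $O(r^2)$, a contradiction.

It follows that $\nabla\varphi(\nabla\psi(y))=y$ for almost every $y\in\Omega$. Let $\Gamma$ be the set of interior points that are maximizers for some $y\in\Omega$. Almost everywhere on $\Gamma$, we have $D^2\varphi\succeq0$, and so $\det D^2\varphi\le(\Delta\varphi/d)^d$. By (F2), every Borel set $E$ satisfies
$$(\nabla\psi)_\#\mu\,(E)\le b\,|\nabla\varphi(E\cap\Gamma)|\le b\int_E(\Delta\varphi/d)_+^d .$$

By (F2), $\nabla\varphi$ also maps null sets to null sets. Hence, for almost every $y\in\Omega$, the map $\nabla\varphi$ is differentiable at $x=\nabla\psi(y)$ with $\operatorname{tr}D^2\varphi(x)\le\Lambda$. By Alexandrov's theorem, we may differentiate the identity $\nabla\varphi(\nabla\psi(y))=y$ at almost every $y$. This gives $D^2\varphi(x)D^2\psi(y)=I$, which proves the last claim. ∎

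### A.2 Proof of Lemma 3.2

The function $\Psi(s,y)=(\varphi_0+sh)^*(y)$ is jointly convex and Lipschitz on $\mathbb R\times\mathbb R^d$. Wherever the maximizer $X_s(y)$ is unique, $\Psi$ is differentiable with gradient $(-h(X_s(y)),X_s(y))$.

Let $\Psi^\epsilon$ be its convolution in $(s,y)$ with a product mollifier of radius $\epsilon$. Put $X_s^\epsilon=\nabla_y\Psi^\epsilon(s,\cdot)$ and $M=D^2_y\Psi^\epsilon$. Since $\Omega$ is convex, $X_s^\epsilon$ takes values in $\Omega$. Let $\Omega_\epsilon$ be the convex set of points of $\Omega$ at distance more than $\epsilon$ from $\partial\Omega$.

The set $\mathcal M=\{A\succ0:\operatorname{tr}A^{-1}\le\Lambda\}$ is closed, convex, and stable under adding positive semidefinite matrices. For $s\in[0,1]$, consider the distributional Hessian of $\Psi(s,\cdot)$ in the interior of $\Omega$. Its singular part is positive semidefinite. Its absolutely continuous part takes values in $\mathcal M$, by Lemma 3.1. Therefore $M\in\mathcal M$ on $[\epsilon,1-\epsilon]\times\Omega_\epsilon$, and in particular $X_s^\epsilon$ is injective on $\Omega_\epsilon$ for these $s$.

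The ratio $\lambda_{\max}(M)/\det M$ is a product of $d-1$ eigenvalues of $M^{-1}$. By the arithmetic–geometric mean inequality, $b\,\lambda_{\max}(M)\le L_\Lambda\det M$. For smooth $\zeta$, set $\xi=\nabla\zeta(X_s^\epsilon)$. A change of variables gives
$$\int_{\Omega_\epsilon}\xi^\top M\xi\,d\mu\le L_\Lambda\int_{\Omega_\epsilon}|\xi|^2\det M\,dy\le L_\Lambda\|\zeta\|_{\dot{\mathbb H}^1}^2 .$$
The full Hessian of $\Psi^\epsilon$ is positive semidefinite, so
$$|\partial_s\zeta(X_s^\epsilon)|^2=|\xi\cdot\nabla_y\partial_s\Psi^\epsilon|^2\le(\xi^\top M\xi)\,\partial_s^2\Psi^\epsilon .$$
Take square roots, integrate in $s$ and $y$, and apply the Cauchy–Schwarz inequality:
$$\Big(\int_{\Omega_\epsilon}\big[\zeta(X^\epsilon_{1-\epsilon})-\zeta(X_\epsilon^\epsilon)\big]d\mu\Big)^2\le L_\Lambda\|\zeta\|^2_{\dot{\mathbb H}^1}\int_{\Omega_\epsilon}\big[\partial_s\Psi^\epsilon(1-\epsilon,\cdot)-\partial_s\Psi^\epsilon(\epsilon,\cdot)\big]d\mu .$$
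For almost every $y$, $\Psi$ is differentiable at $(0,y)$ and $(1,y)$, and its subgradients at nearby points converge to these gradients. By dominated convergence,
$$\Big(\int\zeta\,d(\rho_1-\rho_0)\Big)^2\le L_\Lambda\|\zeta\|^2_{\dot{\mathbb H}^1}\int h\,d(\rho_0-\rho_1).$$
Smooth functions are dense in $H^1(\Omega)$, so (4) follows.

Let $\rho_s$ correspond to $\varphi_0+sh$. Then (4) gives $\|\rho_s-\rho_0\|_{\dot{\mathbb H}^{-1}}\le L_\Lambda s\|h\|_{\dot{\mathbb H}^1}$. By (1), $\int h\,d(\rho_s-\nu)$ is a supergradient of the concave function $s\mapsto\mathcal I^\mu_\nu(\varphi_0+sh)$. Integrating it over $[0,1]$ proves (5). ∎

### A.3 Proof of Lemma 3.3

**Part 1.** Lemma 3.1 and $0\le\Delta\varphi_i\le nd$ give $\rho_i\le bn^{d-1}\Delta\varphi_i/d$. Averaging over $i$ gives $\nu\le bn^{d-1}$. Thus $\varphi_i+\eta g_i$ is regular, and
$$\Delta(\varphi_i+\eta g_i)=\Delta\varphi_i+\eta(\nu-\rho_i)\ge\Big(1-\frac{\eta bn^{d-1}}d\Big)\Delta\varphi_i\ge0 .$$
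Since $\bar g=0$, we have $\boldsymbol\varphi+\eta\boldsymbol g\in\mathbb S$. Averaging (5) over $i$ shows that $\mathcal D$ increases by at least $(\eta-L\eta^2/2)\|\boldsymbol g\|^2\ge\frac\eta2\|\boldsymbol g\|^2$.

**Part 2.** Let $u_i$ maximize $\mathcal I_\nu^{\mu_i}$, with $\nabla u_i\in\Omega$. Then $\|\boldsymbol u-\boldsymbol q\|\le R$. By (1), $\mathcal F(\nu)-\mathcal D(\boldsymbol\varphi)\le\langle\boldsymbol g,\boldsymbol u-\boldsymbol\varphi\rangle$, and the claim follows.

**Part 3.** Normalize $\int_\Omega\varphi_i=\int_\Omega q$, which does not change $\mathcal D$. The normalized elements of $\mathbb S$ form a compact set for uniform convergence, by (F1) and weak passage to the limit in (2). So $\mathcal D$ has a maximizer $\hat{\boldsymbol\varphi}$ over $\mathbb S$. By Part 1, its gradient $\boldsymbol g$ vanishes, and all its $\rho_i$ equal one density $\nu$. By Part 2, $\mathcal F(\nu)\le\mathcal D(\hat{\boldsymbol\varphi})\le\mathcal F(\hat\nu)$. Hence $\nu=\hat\nu$ and $\mathcal E(\hat{\boldsymbol\varphi})=0$.

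**Part 4.** Let $\zeta_i=(-\Delta)^{-1}(\rho_i-\hat\nu)$. Parts 1 and 3 give $\Delta\zeta_i\le\hat\nu\le L$, so $\varphi_i+\zeta_i/(2L)\in\mathbb G_{nd+1}$. Also $L_{nd+1}\le e^{1/2}L\le2L$. By (5),
$$\mathcal W_2^2(\hat\nu,\mu_i)\ge\mathcal I_{\hat\nu}^{\mu_i}\Big(\varphi_i+\frac{\zeta_i}{2L}\Big)\ge\mathcal I_{\hat\nu}^{\mu_i}(\varphi_i)+\frac1{4L}\|\rho_i-\hat\nu\|^2_{\dot{\mathbb H}^{-1}} .$$
Average over $i$ and use convexity of the squared norm. ∎

### A.4 Proof of Lemma 3.4

Fix $\hat{\boldsymbol\varphi}$ as in Lemma 3.3. For $\boldsymbol\varphi\in\mathbb A$, put $\psi_i=\varphi_i^*$, $\hat\psi_i=\hat\varphi_i^*$, $H_i=\psi_i-\hat\psi_i$, and
$$G_i(y)=\varphi_i(x)+\psi_i(y)-x\cdot y\ge0,\qquad\text{where }x=\nabla\hat\psi_i(y).$$
Then $G_i(y)=(\varphi_i-\hat\varphi_i)(x)+H_i(y)$. Under each $\mu_i$, the point $x$ has law $\hat\nu$, and the functions $\varphi_i-\hat\varphi_i$ sum to zero. Hence
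$$\mathcal E(\boldsymbol\varphi)=\frac1n\sum_i\int H_i\,d\mu_i=\frac1n\sum_i\int G_i\,d\mu_i .\tag{6}$$

**Part 1.** Let $\boldsymbol\varphi\in\mathbb S$ and $\delta=\mathcal E(\boldsymbol\varphi)^{1/(d+1)}$. We may assume $\delta>0$. By the compactness in A.3, $\delta\le C$.

*Step 1: $H_i$ is nearly piecewise constant.* Since $\varphi_i(x)\ge x\cdot y'-\psi_i(y')$,
$$H_i(y)-H_i(y')\le G_i(y)+\hat\psi_i(y')-\hat\psi_i(y)-\nabla\hat\psi_i(y)\cdot(y'-y).$$
The right side is nonnegative. Adding to it the right side with $y$ and $y'$ exchanged gives
$$|H_i(y)-H_i(y')|\le G_i(y)+G_i(y')+(\nabla\hat\psi_i(y)-\nabla\hat\psi_i(y'))\cdot(y-y').\tag{7}$$

Let $K\subset Y_i$ be convex and contain a ball $B$ of radius $r$. For $y_0\in K$ and $y\in B$, set $y_k=y_0+\frac kN(y-y_0)$. The function $H_i$ is Lipschitz with constant $\operatorname{diam}\Omega$. Use this bound between $y_0$ and $y_1$, and use (7) for the remaining steps, where the last terms telescope. For almost every $y\in B$, we get
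$$|H_i(y)-H_i(y_0)|\le\frac{2\operatorname{diam}(\Omega)^2}N+2\sum_{k=1}^NG_i(y_k).$$
By (6), $\int_KG_i\,dy\le n\delta^{d+1}/a$. The average of $G_i(y_k)$ over $y\in B$ is therefore at most $C(N/k)^d\delta^{d+1}$. Since $d\ge2$, the series $\sum_kk^{-d}$ converges. Taking $N=\lceil1/\delta\rceil$ shows that $H_i(y_0)$ is within $C\delta$ of the average of $H_i$ over $B$. So $H_i$ has oscillation at most $C\delta$ on $K$.

Choose a finite set that meets every ball of radius $r$ in $\Omega$. By (C), each point of $Y_i$ shares an open set $K$ of this kind with a point of the finite set. This yields a finite Borel partition $(Y_{ik})_k$ of $Y_i$ into nonempty sets, independent of $\boldsymbol\varphi$, and numbers $c_{ik}$ such that
$$|H_i-c_{ik}|\le C\delta\quad\text{on }Y_{ik}.\tag{8}$$

*Step 2: correcting the constants.* Let $v_{ik}(x)=\sup_{y\in Y_{ik}}\{x\cdot y-\hat\psi_i(y)\}$. Consider the following finite linear system in the unknowns $c'_{ik}$:
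$$\sum_ic'_{ik_i}\ge\max_\Omega\Big(\sum_iv_{ik_i}-nq\Big)\ \ \text{for all }(k_1,\dots,k_n),\qquad\sum_{i,k}\mu_i(Y_{ik})\,c'_{ik}\le0 .$$
It does not depend on $\boldsymbol\varphi$, and $c'=0$ solves it because $v_{ik}\le\hat\varphi_i$. By (8), $v_{ik}-c_{ik}\le\varphi_i+C\delta$ on $\Omega$. Together with (6), this shows that $(c_{ik})$ violates each inequality by at most $C\delta$.

For a fixed feasible linear system, the distance to the solution set is at most a constant times the largest violation (Hoffman, 1952). So there is a solution with $|c'_{ik}-c_{ik}|\le C\delta$. The functions $v_i=\max_k(v_{ik}-c'_{ik})$ are convex, have gradients in $\Omega$, and satisfy
$$\bar v\le q,\qquad v_i\le\varphi_i+\delta',\qquad\text{where }\delta'=C\delta .$$
Every $\tilde{\boldsymbol\varphi}\in\mathbb A$ with $\tilde\varphi_i\ge v_i$ for all $i$ belongs to $\hat{\mathbb A}$. Indeed, $\tilde\varphi_i^*\le\hat\psi_i+c'_{ik}$ on $Y_{ik}$, so (6) gives $\mathcal E(\tilde{\boldsymbol\varphi})\le0$.

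*Step 3: a nearby maximizer.* Put $e_i=\min\{\varphi_i-v_i,\,n\delta'\}\ge-\delta'$. Where no truncation occurs, $\bar e=q-\bar v\ge0$. Where some $e_i=n\delta'$, we also have $\bar e\ge0$. Thus $\tilde\varphi_i=\varphi_i-e_i+\bar e\ge v_i$ defines an element of $\hat{\mathbb A}$, and $\|\tilde{\boldsymbol\varphi}-\boldsymbol\varphi\|\le\|\boldsymbol e\|$.

Let $\zeta=n\delta'-e_i$, so that $0\le\zeta\le(n+1)\delta'$. If $v_i$ is smooth, then
$$\int_\Omega\nabla\zeta\cdot\nabla(v_i-q)=\int_{\partial\Omega}\zeta\,(\nabla v_i-x)\cdot\mathbf n+\int_\Omega\zeta\,(d-\Delta v_i)\le d\int_\Omega\zeta,$$
because $\nabla v_i\in\Omega$ and $\Delta v_i\ge0$. Mollification preserves both properties, so the resulting inequality holds in general. Combining it with (2) gives
$$\|e_i\|^2_{\dot{\mathbb H}^1}=\int_\Omega\nabla\zeta\cdot\nabla(v_i-\varphi_i)\le\int_\Omega\zeta\,\Delta\varphi_i\le C\delta .$$
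This proves Part 1.

**Part 2.** Let $\Lambda=nd$. The closed set of points at which $\hat\varphi_i$ has a supporting plane with slope in $\Omega$ carries $\hat\nu$, so it is all of $\Omega$. Hence $\hat\varphi_i$ is convex, and $0\preceq D^2\hat\varphi_i\preceq\Lambda I$.

Put $h=\varphi_i-\hat\varphi_i$. For almost every $y\in\Omega$, the point $x=\nabla\hat\psi_i(y)$ satisfies $y=\nabla\hat\varphi_i(x)$. Therefore
$$G_i(y)\ge Q(x):=\max_{x'\in\Omega}\Big\{h(x)-h(x')-\frac\Lambda2|x-x'|^2\Big\}\ge0,$$
and $\int G_i\,d\mu_i\ge\hat a\int_\Omega Q$. The densities $1$ and $1+\Delta h/(2\Lambda)$ have equal mass and are at least $1/2$. Let $\gamma$ be their coupling from (F3). Then
$$\int_\Omega Q\ge\int\Big[h(x)-h(x')-\frac\Lambda2|x-x'|^2\Big]d\gamma\ge\Big(\frac1{2\Lambda}-\frac1{4\Lambda}\Big)\|h\|_{\dot{\mathbb H}^1}^2 .$$
Averaging over $i$ and using (6) completes the proof. ∎

### A.5 Proof of Theorem 3.5

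The first three claims follow from Lemma 3.3 by induction. The rates follow by the usual arguments for smooth concave maximization and for error bounds (see Bolte et al., 2017), which we give in full. Write $\mathcal E_t=\mathcal E(\boldsymbol\varphi^t)$. By Lemma 3.3 and (1),
$$\mathcal E_{t+1}\le\mathcal E_t-\frac\eta2\|\boldsymbol g^t\|^2,\qquad\mathcal E_t\le\langle\boldsymbol g^t,\tilde{\boldsymbol\varphi}-\boldsymbol\varphi^t\rangle\quad\text{for all }\tilde{\boldsymbol\varphi}\in\hat{\mathbb A}.\tag{9}$$

**(a)** Let $v_i(x)=\max_{y\in\Omega}\{x\cdot y-\hat\psi_i(y)\}\le\hat\varphi_i(x)$, and set $\tilde\varphi_i=v_i+q-\bar v\ge v_i$. Then $\tilde\varphi_i^*\le\hat\psi_i$ on $\Omega$, so $\tilde{\boldsymbol\varphi}\in\hat{\mathbb A}$. Since $\nabla v_i$ and $\nabla\bar v$ lie in $\Omega$, we have $\|\tilde{\boldsymbol\varphi}-\boldsymbol q\|\le R$. By (9),
$$2\eta\,\mathcal E_{t+1}\le\|\boldsymbol\varphi^t-\tilde{\boldsymbol\varphi}\|^2-\|\boldsymbol\varphi^{t+1}-\tilde{\boldsymbol\varphi}\|^2 .$$
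Hence $\|\boldsymbol\varphi^T-\boldsymbol q\|\le2R$ and $T\mathcal E_T\le\sum_{t=1}^T\mathcal E_t\le R^2/(2\eta)$.

Next, (4) and $\bar g^t=0$ give
$$\|\boldsymbol g^t-\boldsymbol g^{t+1}\|^2\le\frac1n\sum_i\|\rho_i^t-\rho_i^{t+1}\|_{\dot{\mathbb H}^{-1}}^2\le L\eta\,\langle\boldsymbol g^t-\boldsymbol g^{t+1},\boldsymbol g^t\rangle .$$
Since $L\eta\le1$, this implies $\|\boldsymbol g^{t+1}\|\le\|\boldsymbol g^t\|$. By (9), $\mathcal E_t\ge\frac\eta2(T-t+1)\|\boldsymbol g^T\|^2$ for $t\le T$. Summing over $t=1,\dots,T$ gives $\|\boldsymbol g^T\|\le\sqrt2R/(\eta T)$. Part 2 of Lemma 3.3 completes the proof of (a).

**(b)** We may assume $\mathcal E_T>0$. Put $\gamma=d/(d+1)$. By (9) and Lemma 3.4,
$$\|\boldsymbol g^t\|^2\ge\mathcal E_t^2/\operatorname{dist}(\boldsymbol\varphi^t,\hat{\mathbb A})^2\ge c\,\mathcal E_t^{1+\gamma}.$$
By convexity of $s\mapsto s^{-\gamma}$, we get $\mathcal E_{t+1}^{-\gamma}\ge\mathcal E_t^{-\gamma}+\gamma c\eta/2$. Summing over $t$ proves (b).

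**(c)** The same argument gives $\|\boldsymbol g^t\|^2\ge\frac{\hat a}{4nd}\mathcal E_t$. Insert this in (9). ∎

### A.6 Proof of Theorem 4.1

Let $N=d^2$, and index the marginals by $i=0,\dots,N$.

*Step 1: the inputs.* Choose vectors $\theta_1,\dots,\theta_N$ forming $d$ orthonormal bases, and unit vectors $z_0,\dots,z_N$, such that:

- **(G1)** any $d$ of the $\theta_k$ are linearly independent;
- **(G2)** $\theta_k\cdot z_i=0$ if and only if $k=i$;
- **(G3)** $|\theta_k\cdot z_i|\ne|\theta_k\cdot z_j|$ for all $k$ and all $i\ne j$.

For $d=2$, take two bases at angle $\pi/6$, $z_i\perp\theta_i$, and a generic $z_0$. For $d\ge3$, take independent uniformly random bases. Then choose independently $z_0$ uniform on the unit sphere and $z_i$ uniform on the unit sphere of $\theta_i^\perp$. The three conditions hold almost surely.

Set $\kappa=1/(8d^3)$ and
$$\sigma_{ik}(x)=\tfrac12\big(|\theta_k\cdot x|-|\theta_k\cdot z_i|\big)_+^2,\qquad A_i(x)=\{k:|\theta_k\cdot x|>|\theta_k\cdot z_i|\},$$
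$$\phi_0=\kappa\sum_{k=1}^N\sigma_{0k},\qquad\phi_i=\frac1d\sigma_{ii}+\kappa\sum_{k=1}^N\sigma_{ik}-\kappa\sum_{j=0}^N\sigma_{ji}\quad(i\ge1).$$
Since $\sigma_{ii}=\frac12(\theta_i\cdot x)^2$, we have $\sum_{i=0}^N\phi_i=q$. Almost everywhere,
$$D^2\phi_i(x)=\sum_{k\in A_i(x)}\lambda_{ik}(x)\,\theta_k\theta_k^\top,\qquad\lambda_{ik}=\kappa\ \ (k\ne i),\qquad\lambda_{ii}\ge\frac1d-N\kappa=\frac7{8d}.$$
So each $\phi_i$ is convex and $C^{1,1}$. Moreover, $D^2\phi_0\preceq\kappa dI$, and $\Delta\phi_i\ge7/(8d)$ for $i\ge1$.

Define the open set
$$Z=\{x\in(-2,2)^d:\ |A_i(x)|\ge d\text{ for all }i\}.$$
If $|x|>1$, each basis contributes an index to each $A_i(x)$. Also $A_i(sx)\supset A_i(x)$ for $s\ge1$. Hence $Z$ contains the part of $(-2,2)^d$ outside the closed unit ball, and $Z$ is connected.

Let $\hat\nu$ be uniform on $Z$, and let $\mu_i=(n\nabla\phi_i)_\#\hat\nu$. The hyperplanes $\theta_k\cdot x=\pm\theta_k\cdot z_j$ cut $Z$ into finitely many polytopes. On each of them, $\nabla\phi_i$ is affine, and it is invertible by (G1). So each $\mu_i$ is a finite mixture of uniform distributions on polytopes, and (C) holds.

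*Step 2: a maximizer in $\mathbb S$.* Let $\Theta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $M$, set
$$\Omega=[-2M^2,2M^2]^d,\qquad\vartheta(x)=\Theta\Big(\frac{\log|x|}{\log M}\Big),\qquad\hat\varphi_i=(1-\vartheta)q+\vartheta n\phi_i .$$
Then $\hat\varphi_i=n\phi_i$ for $|x|\le M$, and $\hat\varphi_i=q$ near $\partial\Omega$. For $|x|\ge M$, we have $\Delta\phi_i\ge d\kappa$ and
$$\Delta\hat\varphi_i=(1-\vartheta)d+\vartheta n\Delta\phi_i+O(1/\log M).$$
Fix $M$ so large that this is positive and that $\Omega$ contains the supports of all $\mu_i$. We also require that $\overline Z\subset B_M$, and that on $\{|x|\ge M\}$ the function $q$ lies above every tangent plane of every $n\phi_i$ at a point of $\overline Z$.

Then $\hat{\boldsymbol\varphi}\in\mathbb S$, and those tangent planes of $n\phi_i$ support $\hat\varphi_i$ on $\Omega$. Thus $(\nabla\hat\varphi_i^*)_\#\mu_i=\hat\nu$ for all $i$. By Part 2 of Lemma 3.3, $\hat\nu$ is the barycenter and $\hat{\boldsymbol\varphi}\in\hat{\mathbb A}$.

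*Step 3: maximizers are rigid near the origin.* We claim that there is a ball $U=B_{r_0}(0)$ such that, for each $i$ and each $x\in U$, some $x'\in\overline Z$ satisfies
$$\phi_i(x)=\phi_i(x')+\nabla\phi_i(x')\cdot(x-x').\tag{10}$$
The polytope $P_i=\{x:A_i(x)\subset\{i\}\}$ contains $z_i$. It contains $0$ in its interior, by (G2). It lies in the closed unit ball, because some basis does not contain $\theta_i$. On $P_0$, both $\phi_0$ and $\nabla\phi_0$ vanish, so for $i=0$ we take $x'=z_0\in\overline Z$.

For $i\ge1$, the value and gradient of $\phi_i$ on $P_i$ are those of a function of $\theta_i\cdot x$ alone. It therefore suffices to find, for all small $|t|$, a point of $\overline Z$ in the slice $P_i\cap\{\theta_i\cdot x=t\}$. For $t=0$, take $z_i$.

For $t\ne0$, let $x_t$ be a vertex of the slice that maximizes $z_i\cdot x$. The slice contains $(1-C|t|)z_i+t\theta_i$ for a suitable $C$, and $|x_t|\le1$. So $x_t\to z_i$ as $t\to0$. At least $d-1$ constraints with $k\ne i$ are tight at the vertex $x_t$. For $s>1$, the set $A_i(sx_t)$ contains these indices as well as $i$.

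For $j\ne i$, (G3) and $|z_i|=|z_j|$ show that each basis contributes an index to $A_j(z_i)$. Hence $|A_j|\ge d$ near $z_i$. It follows that $sx_t\in Z$ for small $|t|$ and $s$ slightly larger than $1$. This proves (10). We shrink $r_0$ so that $B_{2r_0}(0)\subset P_0$.

Now let $\tilde{\boldsymbol\varphi}\in\hat{\mathbb A}$. By (6) and continuity, $n\nabla\phi_i(x')$ is the slope of a supporting plane of $\tilde\varphi_i$ at every $x'\in\overline Z$. Since $Z$ is open and connected, $\tilde\varphi_i=n\phi_i+c_i$ on $\overline Z$, for constants with $\sum_ic_i=0$. By (10), $\tilde\varphi_i\ge n\phi_i+c_i$ on $U$. Both sides sum to $nq$, so
$$\tilde\varphi_i=\hat\varphi_i+c_i\quad\text{on }U.\tag{11}$$

*Step 4: a slow initialization.* Fix a nonzero $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$. For small $\delta>0$, let $u$ be the convex envelope on $\mathbb R^d$ of $\phi_0-\delta\chi$, and put $E=\phi_0-u$. Then $\delta\chi\le E\le\delta$.

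The Hessian of $\phi_0-\delta\chi$ is at most $\beta I$, where $\beta=\kappa d+C\delta$. For each vector $k$, the function $\frac12[u(\cdot+k)+u(\cdot-k)]-\frac\beta2|k|^2$ is therefore a convex minorant of $\phi_0-\delta\chi$, and so it is at most $u$. Thus $0\preceq D^2u\preceq\beta I$, and $\Delta E\ge-\frac1{8d}-C\delta$.

A tangent plane of $\phi_0$ with slope $p$ is nonpositive on $B_{2r_0}(0)$, so it is at most $-r_0|p|$ on $U$. Hence
$$\text{every tangent plane of }\phi_0\text{ with }|p|\ge\delta/r_0\text{ lies below }u.\tag{12}$$
The convex function $\phi_0$ vanishes at $0$ and is positive on $\{|x|=2\}$, so $|\nabla\phi_0|\ge c$ on $\{|x|\ge2\}$. By (12), $E$ vanishes there for small $\delta$.

Set $\omega(x)=\kappa\delta\chi(x)\sin(x_1/\sqrt\delta)$ and
$$\boldsymbol\varphi^0=\hat{\boldsymbol\varphi}+n\big(-E,\ \tfrac12E+\omega,\ \tfrac12E-\omega,\ 0,\dots,0\big).$$
The perturbation is $C^{1,1}$, sums to zero, and is supported in $\{|x|\le2\}$. On that ball, component $0$ equals the convex function $nu$. Components $1$ and $2$ have Laplacian at least
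$$n\Big(\frac7{8d}-\frac1{16d}-\kappa-C\sqrt\delta\Big)>0.$$
So $\boldsymbol\varphi^0\in\mathbb S$.

Since $|\omega|\le E/2$, components $1$ and $2$ have not decreased, and their conjugates have not increased. The conjugate of component $0$ has increased by at most $n\delta$. By (12), it has not increased at points $y\in n\nabla\phi_0(Z)$ with $|y|\ge n\delta/r_0$. Since $\mu_0$ is bounded, (6) gives
$$\mathcal E(\boldsymbol\varphi^0)\le C_1\delta^{d+1}.$$
On the other hand, (11) shows that every $\tilde{\boldsymbol\varphi}\in\hat{\mathbb A}$ satisfies $\nabla(\varphi^0_1-\tilde\varphi_1)-\nabla(\varphi^0_2-\tilde\varphi_2)=2n\nabla\omega$ on $U$. As $\delta\to0$, we have $\delta^{-1}\int|\nabla\omega|^2\to\frac{\kappa^2}2\int\chi^2>0$. Hence, for small $\delta$,
$$\operatorname{dist}(\boldsymbol\varphi^0,\hat{\mathbb A})^2\ge c_1\delta .$$

*Step 5: conclusion.* By the Cauchy–Schwarz inequality and (9),
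$$\|\boldsymbol\varphi^T-\boldsymbol\varphi^0\|^2\le T\eta^2\sum_{t<T}\|\boldsymbol g^t\|^2\le2\eta TC_1\delta^{d+1}.$$
Choose $\delta=c_2(\eta T)^{-1/d}\le c_2$, with $c_2$ so small that Step 4 applies and the right side is at most $c_1\delta/4$. The triangle inequality gives $\operatorname{dist}(\boldsymbol\varphi^T,\hat{\mathbb A})^2\ge c_1\delta/4$. By Part 1 of Lemma 3.4, $\mathcal E(\boldsymbol\varphi^T)\ge c\,\delta^{d+1}$, which is a positive multiple of $(\eta T)^{-1-1/d}$. ∎
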